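\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\soc}{\mathbb{L}}
\newcommand{\cc}{\mathcal{K}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\title{Vertex bounds for second-order cone lifts of polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second-order cone lift expresses a polygon as a linear image of an affine slice of a product of $l$ copies of the cone $\soc_k=\{(x,t)\in\R^k\times\R:\|x\|\le t\}$. For several small regular polygons, the experiments of Soh and Varvitsiotis suggest that the least possible $l$ does not depend on $k$. We ask whether $l$ alone bounds the number of vertices, as the rank of the cone does for linear and semidefinite lifts. It does not. Two cones allow at most $4$ vertices and three allow at most $24$, but eight copies of $\soc_k$ lift explicit polygons with $4k-2$ vertices. For all $l\ge8$ and $k\ge1$, the largest number of vertices is $(k+1)^{\Theta(l)}$. The examples have very short sides, and we prove that this is unavoidable: a polygon inscribed in the unit circle with a lift over $l$ second-order cones of any dimension has $O(\log(1/\eps))^{5l+4}$ sides of length at least $\eps$. In particular, the regular $n$-gon requires $\Omega(\log n/\log\log n)$ cones, whatever their dimension. We also prove the conjectures of Soh and Varvitsiotis on the regular pentagon and hexagon.
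\end{abstract}

\section{Introduction}

A convex set with many faces is sometimes the shadow of a set with a much simpler description. Given a closed convex cone $\cc$, a \emph{$\cc$-lift} of a polytope $P$ is a representation $P=\pi(\cc\cap\ca)$, where $\ca$ is an affine subspace and $\pi$ is linear. By the results of Yannakakis \cite{Yan} and of Gouveia, Parrilo and Thomas \cite{GPT}, lifts correspond to factorizations of the slack matrix of $P$ over $\cc$ and its dual.

The most basic limit on what a lift can achieve comes from counting vertices. A polytope with a lift over the orthant $\R^r_+$ has at most $2^r$ vertices \cite{Goe}, and one with a lift over the $r\times r$ positive semidefinite (PSD) matrices has at most $2^{r^2}$ \cite{FS}. Both cones are symmetric, and in both cases $r$ is the rank of the cone.

Second-order cones are the only irreducible symmetric cones whose dimension is not bounded in terms of their rank. The product $\times^l\soc_k$ of $l$ copies of
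$$\soc_k=\{(x,t)\in\R^k\times\R:\ \|x\|\le t\}$$
has rank $2l$ for every $k$. Soh and Varvitsiotis \cite{SV} varied $l$ and $k$ separately when they applied their multiplicative update algorithm to the regular $4$-, $5$-, $6$- and $8$-gons. For each polygon they proposed a threshold value of $l$, and each threshold was the same for all $k$. This leads to the following question.

\begin{quote}
Let $N(l,k)$ be the largest number of vertices of a convex polygon with a $\times^l\soc_k$-lift. Is $N(l,k)$ bounded by a function of $l$ alone? If not, how does it grow with $k$?
\end{quote}

One might expect such a bound. Every nonzero proper face of $\soc_k$ is a ray, and increasing $k$ only adds directions in which the boundary is curved, whereas a polygon must be reproduced exactly.

\paragraph{Earlier work on second-order cone lifts.}
As $\soc_1$ is a rotated copy of $\R^2_+$, the folding construction of Ben-Tal and Nemirovski \cite{BN}, in the form given in \cite{FRT,VGG}, lifts the regular $n$-gon over $\lceil\log_2n\rceil$ copies of $\soc_1$. Hence $N(l,k)\ge2^l$. We know of no earlier lower bound that tends to infinity with $k$ for fixed $l$. Scheiderer \cite{Sch} showed that every closed convex semialgebraic set in the plane has a second-order cone lift, with a number of cones that depends on the set. Aubrun, La Piana and M\"uller-Hermes \cite{ALM} study which positive maps between cones factor through second-order cones.

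On the negative side, Fawzi \cite{Faw} proved that the $3\times3$ PSD cone has no second-order cone lift, and Averkov \cite{Ave} and Saunderson \cite{Sau} extended his method. Saunderson's obstruction is independent of $k$, but it requires large sets of pairwise adjacent vertices, which polygons do not have. The bounds of Fawzi and Parrilo \cite{FP} concern blocks of fixed size. The vertex bound of Fawzi and Safey El Din \cite{FS}, recently refined by Bhardwaj \cite{Bha}, gives $N(l,k)\le2^{O(l^2k^2)}$ when $\soc_k$ is written as a linear matrix inequality of size $k+1$. PSD bounds do not settle the small cases either: $\times^2\soc_2$ is a slice of the $4\times4$ PSD cone, over which every hexagon has a lift \cite{GRT}.

\paragraph{Contributions.}
Our main result is that eight second-order cones lift polygons with arbitrarily many vertices (Theorem~\ref{thm:eight}). Thus no function of the rank of a symmetric cone bounds the number of vertices of the polygons that it lifts. Some of these $n$-gons require linear lifts of size $\Omega(n^{1/2})$ and PSD lifts of size $\Omega(n^{1/4})$. The saving is in the number of cones; their total dimension is about $2n$.

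We then determine the order of $\log N(l,k)$ for all $l\ge 8$, and show that $k$ has a bounded effect when $l\le3$ (Theorem~\ref{thm:count}):
$$N(2,k)=4,\qquad N(3,k)\le24,\qquad N(l,k)=(k+1)^{\Theta(l)}\ \text{ for }l\ge8.$$
The first equality proves the conjectures of \cite{SV} on the pentagon and the hexagon.

Lastly, we show that large cones are of little use for regular polygons. We bound, independently of $k$, the number of long sides of a polygon inscribed in a circle (Theorem~\ref{thm:long}). It follows that the regular $n$-gon needs at least $(\frac15-o(1))\log n/\log\log n$ cones. This is within a factor $O(\log\log n)$ of what is achieved with $k=1$. We do not know whether that factor can be removed, or whether $N(l,k)$ is bounded in $k$ when $4\le l\le7$.

\paragraph{Paper Organization.}
Section 2 collects the background that we use. Section 3 derives the lift over eight cones. Section 4 proves the bounds on $N(l,k)$, and Section 5 treats inscribed and regular polygons.

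\section{Second-Order Cones and Slack Matrices}

Polygons are convex and two-dimensional, and logarithms are to base $2$. The letter $C$ denotes an absolute constant whose value may change between occurrences.

\medskip
\noindent{\bf Products of second-order cones.}
The cone $\cc=\times^l\soc_k$ is self-dual for the standard inner product. We write $b=(b^1,\ldots,b^l)$ for the blocks of a vector, and $e\in{\rm int}(\cc)$ for the vector all of whose blocks are $(0,1)$. For $b=(x,t)\in\soc_k$ let $\hat b=(-x,t)$. Note that $\la\hat a,b\ra=\la\hat b,a\ra$. We use two elementary facts:
\begin{align}
&a,b\in\soc_k,\ b\ne0,\ \la a,b\ra=0\quad\Longrightarrow\quad a\in\R_+\hat b,\label{orth}\\
&b\in\cc,\ u-b\in\cc\quad\Longrightarrow\quad\|b\|\le\|u\|.\label{mono}
\end{align}
The first is the equality case of the Cauchy--Schwarz inequality, and the second holds because $\la b,u-b\ra\ge0$. Moreover, for any $a,b\in{\rm int}(\cc)$ there is a symmetric positive definite map $T$ with
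\begin{equation}\label{scaling}
T(\cc)=\cc\quad\text{and}\quad Tb=T^{-1}a.
\end{equation}
It is the square root of the Nesterov--Todd scaling that takes $b$ to $a$; see \cite{NT} or \cite[Section 2]{SV}.

\medskip
\noindent{\bf Factorizations.}
An \emph{$(l,k)$-factorization} of a matrix $S$ consists of vectors $a_i,b_j\in\times^l\soc_k$ with $S_{ij}=\la a_i,b_j\ra$. Its existence is preserved by transposition, by deleting or repeating rows and columns, and by multiplying them by nonnegative numbers. If $S$ has an $(l,k)$-factorization and $S'$ has an $(l',k)$-factorization, then $S+S'$ has an $(l+l',k)$-factorization.

If a polygon $P$ has vertices $v_j$ and its sides are defined by affine inequalities $f_i\ge0$, its \emph{slack matrix} is $S_{ij}=f_i(v_j)$. By \cite{GPT}, $P$ has a $\times^l\soc_k$-lift if and only if $S$ has an $(l,k)$-factorization. (If the affine subspace misses the interior of the cone, one applies that theorem to the smallest face containing the slice. This face is a product of copies of $\{0\}$, rays and $\soc_k$, so it is self-dual in its span.)

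By Farkas' lemma, an affine function that is nonnegative on $P$ is a nonnegative combination of the $f_i$. Hence a factorization of $S$ extends to rows given by any such functions. If $0\in{\rm int}(P)$, the transpose of $S$ is, up to scaling, the slack matrix of the polar $P^\circ$.

\medskip
\noindent{\bf Inscribed polygons.}
For $x=\tan\varphi\in\R\cup\{\infty\}$, where $-\infty=\infty$, put
$$\gamma(x)=(\cos2\varphi,\sin2\varphi),\qquad X(x)=\sin^2\varphi,\qquad Y(x)=\cos^2\varphi,\qquad Z(x)=\sin\varphi\cos\varphi.$$
For finite $x$, the triple $(X,Y,Z)$ is a positive multiple of $(x^2,1,x)$. The restrictions of affine functions to the unit circle are exactly the combinations $\xi X+\eta Y-\zeta Z$. For a finite set $A\subset\R\cup\{\infty\}$ with $|A|\ge3$, let $P(A)$ be the convex hull of $\gamma(A)$.

To a pair $x=\tan\theta$, $x'=\tan\theta'$ with $\theta,\theta'\in[0,\pi/2]$ we associate the coefficients
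\begin{equation}\label{chord}
(\xi,\eta,\zeta)=(\cos\theta\cos\theta',\ \sin\theta\sin\theta',\ \sin(\theta+\theta')).
\end{equation}
Then $\xi X+\eta Y-\zeta Z=\sin(\varphi-\theta)\sin(\varphi-\theta')$, which is the slack of the side that cuts off the arc of parameters between $x$ and $x'$. For any side of any $P(A)$, the slack at a vertex is the absolute value of such a product. Each sine is a $2\times2$ determinant of homogeneous coordinates. Consequently, applying a real M\"obius transformation to $A$ only rescales the rows and columns of the slack matrix.

\medskip
\noindent{\bf Counting connected components.}
Let $\Omega\subseteq\R^\nu$ be defined by $q\geq1$ non-strict polynomial inequalities of degree at most $d\ge1$, and let $b_0(\Omega)$ be its number of connected components. Then
\begin{align}
b_0(\Omega)&\le(Cqd)^\nu,\label{milnor}\\
b_0(\Omega)&\le(C\nu/q)^q\qquad\text{if }d=2\text{ and }2\le q\le\nu/2.\label{bk}
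\end{align}
The first bound is that of Oleinik--Petrovskii, Thom and Milnor \cite{Mil}. The second is due to Basu and Kettner \cite{BK}.

\section{Deriving the Eight-Cone Lift}

Fix $k\ge2$ and a sequence
\begin{equation}\label{lacunary}
0=x_0<x_1<\cdots<x_{2k-2}<x_{2k-1}=\infty\qquad\text{with}\qquad x_{j+1}\ge4x_j.
\end{equation}
The set $A=\{\pm x_j\}$ has $4k-2$ elements. The sides of $P(A)$ correspond to the pairs $\{\sigma x_j,\sigma x_{j+1}\}$ with $0\le j\le2k-2$ and $\sigma=\pm1$. We cut the slack matrix into four submatrices and factorize each of them over two cones.

Choose a parity $p\in\{0,1\}$ and a direction $o\in\{-1,1\}$. Let $J_p$ be the set of the $k$ indices in $\{0,\ldots,2k-1\}$ of parity $p$, and set $x_{-1}=0$ and $x_{2k}=\infty$. For $i\in J_p$, let $(\xi_i,\eta_i,\zeta_i)$ be the coefficients \eqref{chord} of the pair $x_i,x_{i+o}$. Write $X_j,Y_j,Z_j$ for the values of $X,Y,Z$ at $x_j$, and define
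\begin{equation}\label{block}
S^{p,o}_{(i,\sigma),(j,\sigma')}=\xi_iX_j+\eta_iY_j-\sigma\sigma'\zeta_iZ_j,\qquad i,j\in J_p,\quad\sigma,\sigma'=\pm1.
\end{equation}
This is the slack of the side $\{\sigma x_i,\sigma x_{i+o}\}$ at the vertex $\sigma'x_j$. We discard the rows with $i+o\in\{-1,2k\}$, which are not sides, and the duplicate columns for $0$ and $\infty$. Every side has exactly one endpoint whose index lies in $J_p$. Hence what remains of the four matrices $S^{p,o}$ partitions the entries of the slack matrix. After padding with zeros, it suffices to find a $(2,k)$-factorization of each of them.

We look for one of the form
$$a_{(i,\sigma)}=\big(\xi_i(-\sigma u_i,1),\ \eta_i(-\sigma w_i,1)\big),\qquad b_{(j,\sigma')}=\big(X_j(\sigma'u_j,1),\ Y_j(\sigma'w_j,1)\big),$$
where $u_j,w_j\in\R^k$ are unit vectors indexed by $J_p$. These factors lie in $\soc_k\times\soc_k$, since $\xi_i,\eta_i,X_j,Y_j\ge0$. Their inner products reproduce \eqref{block} provided that the Gram matrices $G_{ij}=\la u_i,u_j\ra$ and $H_{ij}=\la w_i,w_j\ra$ satisfy
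\begin{equation}\label{gram}
\xi_iX_j\,G_{ij}+\eta_iY_j\,H_{ij}=\zeta_iZ_j\qquad\text{for all }i,j\in J_p.
\end{equation}
It is therefore enough to solve \eqref{gram} with $k\times k$ PSD matrices $G$ and $H$ that have unit diagonal.

For $i=j$, equation \eqref{gram} holds with $G_{ii}=H_{ii}=1$, because $\xi_iX+\eta_iY-\zeta_iZ$ vanishes at $x_i$. For $i<j$, the equations indexed by $(i,j)$ and $(j,i)$ involve only the two unknowns $G_{ij}=G_{ji}$ and $H_{ij}=H_{ji}$. Write $j-i=2d$ and
$$x=x_i,\qquad x'=x_{i+o},\qquad y=x_j,\qquad y'=x_{j+o}.$$
Here $x,x'$ are finite and $y,y'$ are nonzero, so $\xi_iX_j>0$ and $\eta_jY_i>0$. Dividing the two equations by these numbers gives, with the convention $1/\infty=0$,
\begin{equation}\label{system}
G_{ij}+\frac{xx'}{y^2}\,H_{ij}=\frac xy+\frac{x'}y,\qquad\qquad\frac{x^2}{yy'}\,G_{ij}+H_{ij}=\frac xy+\frac x{y'}.
\end{equation}
By \eqref{lacunary} we have $x/y\le16^{-d}$, while $x'/y$ and $x/y'$ are at most $4\cdot16^{-d}$. Thus both off-diagonal coefficients in \eqref{system} lie in $[0,1/64]$, and both right-hand sides lie in $[0,5\cdot16^{-d}]$. The system has a unique solution, and this solution satisfies
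$$\max\{|G_{ij}|,|H_{ij}|\}\le\frac{64}{63}\cdot5\cdot16^{-d}.$$
In any row of $G$ or $H$, the absolute values of the off-diagonal entries therefore sum to at most
$$2\cdot\frac{320}{63}\sum_{d\ge1}16^{-d}=\frac{128}{189}<1.$$
Both matrices are symmetric and strictly diagonally dominant with unit diagonal, so they are positive definite. This proves the following theorem.

\begin{theorem}\label{thm:eight}
For every $k\ge2$ and every sequence satisfying \eqref{lacunary}, the $(4k-2)$-gon $P(\{\pm x_j\})$ has a $\times^8\soc_k$-lift.
\end{theorem}

\subsection{Geometric and generic sequences}

Suppose first that $x_j=4^j$ for $1\le j\le2k-2$. For $o=1$ and distinct $i,j\in J_p$ between $1$ and $2k-3$, the solution of \eqref{system} is
$$G_{ij}=\frac5{4^{j-i}+4^{i-j}},\qquad H_{ij}=\frac14\,G_{ij}.$$
This shows how the dimension is used. Each vertex receives its own direction in $\R^k$, and the directions of distant vertices are almost orthogonal.

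Next, note that the tuples $(x_1,\ldots,x_{2k-2})$ allowed by \eqref{lacunary} contain an open subset of $\R^{2k-2}$. We can therefore apply the parameter count of \cite{FRT,GRT}. A lift over $\R^r_+$ is specified by $O(r^2)$ real numbers, and a lift over the $r\times r$ PSD cone by $O(r^4)$. These numbers determine the polygon, and hence the tuple, semialgebraically. Since semialgebraic maps do not increase dimension, for almost every allowed tuple the resulting $n$-gon requires $r=\Omega(n^{1/2})$ in the first case and $r=\Omega(n^{1/4})$ in the second. By Theorem~\ref{thm:eight}, the same polygon has a lift over a symmetric cone of rank $16$.

\section{Bounds on the Number of Vertices}

We now answer the question posed in the introduction in quantitative form.

\begin{theorem}\label{thm:count}
Let $k\ge1$.
\begin{enumerate}
\item[$(i)$] No polygon has an $\soc_k$-lift. Moreover, $N(2,k)=4$ and $N(3,k)\le24$.
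\item[$(ii)$] For every $l\ge8$ we have $N(l,k)\ge(k+1)^{l/33}$.
\item[$(iii)$] For every $l\ge2$ we have $N(l,k)\le(C(k+1))^{6l+2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemmas~\ref{lem:two} and~\ref{lem:unfold}, which are proved afterwards.

$(i)$ Lemma~\ref{lem:two} says that at most two columns of the slack matrix of a polygon can be factorized over one cone, and at most four over two cones. Every quadrilateral has a lift over $\R^4_+\cong\times^2\soc_1$, so the first two claims follow.

Now consider a $(3,k)$-factorization of the slack matrix $S$ of an $n$-gon, where side $j$ joins vertices $j$ and $j+1$ modulo $n$. For each $t$, the columns with $b_j^t=0$ are factorized over two cones, so there are at most four of them. Hence at most $12$ of the $b_j$ have a zero block. By polarity, the same is true of the $a_i$.

Suppose that neither $a_j$ nor $b_j$ has a zero block. Since $S_{j-1,j}=S_{jj}=0$, property \eqref{orth} shows that $a_{j-1}^t$ is a multiple of $a_j^t$ for every $t$. Since $S_{j,j+1}=0$, each $a_j^t$ is orthogonal to $b_{j+1}^t$. Thus $S_{j-1,j+1}=0$, which is false. So for each $j$ one of $a_j,b_j$ has a zero block, and $n\le24$.

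$(ii)$ For $k=1$ this follows from the bound $N(l,1)\ge2^l$ recalled in the introduction. Let $k\ge2$. If $8\le l\le17$, Theorem~\ref{thm:eight} gives $N(l,k)\ge4k-2\ge k+1$, which suffices.

For larger $l$ we iterate. Given a finite set $A$ with $\{1,2\}\subsetneq A\subset[1,2]$, Lemma~\ref{lem:unfold} provides a set $A^+\subset[0,\infty]$ that contains $0$ and $\infty$, has $(4k-5)(|A|-1)+3$ elements, and whose polygon needs at most $16$ more copies of $\soc_k$ than $P(A)$. The M\"obius map $\psi(x)=2-1/(1+x)$ takes $[0,\infty]$ onto $[1,2]$. Define
\begin{equation}\label{iterate}
A_0=\{1,\tfrac32,2\},\qquad A_{r+1}=\psi(A_r^+).
\end{equation}
The triangle $P(A_0)$ has a lift over two cones. By induction, $P(A_r)$ has a $\times^{16r+2}\soc_k$-lift and more than $(4k-5)^r\ge(k+1)^r$ vertices. For $l\ge18$ take $r=\lfloor(l-2)/16\rfloor$, and note that $l\le16r+17\le33r$.

$(iii)$ Let $P$ be an $n$-gon with a lift over $\cc=\times^l\soc_k$. Translation does not change the slack matrix, so we may assume that $0\in{\rm int}(P)$. Write $P=\pi(\cc\cap\ca)$ and $P^\circ=\pi'(\cc\cap\ca')$, and let $\beta>0$ be the length of the shortest side of $P^\circ$. Consider
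$$\Omega=\big\{(b,a,a')\in(\cc\cap\ca)\times(\cc\cap\ca')^2:\ \la\pi'a+\pi'a',\pi b\ra\ge2,\ \ \|\pi'a-\pi'a'\|^2\ge\beta^2\big\}.$$
For a triple in $\Omega$, the point $\pi b$ lies on two distinct supporting lines of $P$, so it is a vertex. Every vertex occurs: take $\pi'a$ and $\pi'a'$ to be the endpoints of the corresponding side of $P^\circ$. Hence $n\le b_0(\Omega)$.

The set $\Omega$ is defined by $q=6l+2$ inequalities of degree at most two in an affine space of dimension at most $3l(k+1)$. Adding free variables, we may take this dimension to be $\nu=q(k+1)$. The claim now follows from \eqref{bk}.
\end{proof}

We turn to the lemma used in part $(i)$.

\begin{lemma}\label{lem:two}
Let $S$ be the slack matrix of a polygon, and let $S_J$ be the submatrix formed by a set $J$ of its columns. If $S_J$ has a $(1,k)$-factorization, then $|J|\le2$. If it has a $(2,k)$-factorization, then $|J|\le4$.
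\end{lemma}

\begin{proof}
Use homogeneous coordinates, so that $S_{ij}=f_i(v_j)$ with $v_j\in\R^3$ and $f_i$ linear. Any three of the $v_j$ are linearly independent. Assume that $|J|\ge3$. Fix $j\in J$, and let $i,i'$ be the two sides through $v_j$. Rows $i$ and $i'$ of $S_J$ are linearly independent, and hence so are $a_i$ and $a_{i'}$. Both vectors are orthogonal to $b_j$, which is nonzero. With a single cone, this contradicts \eqref{orth}.

With two cones, let $J_t=\{j\in J:b_j^t=0\}$ for $t=1,2$, and let $J_0=J\setminus(J_1\cup J_2)$. By the first part, $|J_1|,|J_2|\le2$, so we may assume that $J_0\ne\emptyset$. For $j\in J_0$, property \eqref{orth} places $a_i$ and $a_{i'}$ in the span of $(\hat b_j^1,0)$ and $(0,\hat b_j^2)$. Being independent, they form a basis of this span. Changing basis, we obtain linearly independent linear forms $g_j^1,g_j^2$ that vanish at $v_j$ and satisfy
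\begin{equation}\label{forms}
g_j^t(v_h)=\la\hat b_j^t,b_h^t\ra\ge0\qquad\text{for all }h\in J\text{ and }t=1,2.
\end{equation}

Suppose that $J_1\cup J_2\ne\emptyset$. If $j\in J_0$ and $h\in J_t$ with $t\in\{1,2\}$, then $g_j^t$ vanishes at both $v_j$ and $v_h$. By \eqref{forms}, these two vertices are adjacent in the polygon with vertex set $J$. So every element of $J_0$ is adjacent to every element of $J_1\cup J_2$. A vertex has only two neighbors, and hence $|J|\le4$.

It remains to treat the case $J=J_0$. Now \eqref{forms} gives $g_j^t(v_h)=g_h^t(v_j)$ for all $j,h\in J$. Choose three indices $h\in J$, and define a bilinear form $Q^t$ on $\R^3$ by requiring $Q^t(v_h,\cdot)=g_h^t$ for these three. It is symmetric. For every $j\in J$ and each chosen $h$,
$$g_j^t(v_h)=g_h^t(v_j)=Q^t(v_j,v_h).$$
Therefore $g_j^t=Q^t(v_j,\cdot)$ for all $j\in J$. It follows that $Q^1$ and $Q^2$ are linearly independent and that $Q^1(v_j,v_j)=Q^2(v_j,v_j)=0$ for all $j\in J$. Five points, no three of which are collinear, lie on only one conic. Thus $|J|\le4$.
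\end{proof}

The lemma used in part $(ii)$ is modelled on the reflection constructions of \cite{BN,KP,FRT}, in which each step doubles the number of vertices. Here the reflections are the maps $x\mapsto4^j/x$, and Theorem~\ref{thm:eight} lets us perform about $4k$ of them in one step.

\begin{lemma}\label{lem:unfold}
Let $k\ge2$ and $M=4k-4$, and let $A$ be a finite set with $\{1,2\}\subsetneq A\subset[1,2]$. For $0\le i\le M-2$ define a bijection $\phi_i:[1,2]\to[2^i,2^{i+1}]$ by $\phi_i(x)=2^ix$ if $i$ is even and $\phi_i(x)=2^{i+1}/x$ if $i$ is odd. Put
$$A^+=\{0,\infty\}\cup\bigcup_{i=0}^{M-2}\phi_i(A).$$
If $P(A)$ has a $\times^l\soc_k$-lift, then $P(A^+)$ has a $\times^{l+16}\soc_k$-lift.
\end{lemma}

\begin{proof}
For $p\in\{0,1\}$, let $B_p$ consist of $0$, $\infty$ and the numbers $\pm2^j$ with $0\le j\le M-1$ and $j\equiv p\pmod2$. By Theorem~\ref{thm:eight}, each $P(B_p)$ has a $\times^8\soc_k$-lift.

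Consider a row $\xi X+\eta Y-\zeta Z$ of the slack matrix of $P(A^+)$. Its entries at $\infty$ and $0$ are $\xi$ and $\eta$, so $\xi,\eta\ge0$. After dividing every other column $x$ by $Z(x)>0$, the entry in that column is $f(x)-\zeta$, where $f(x)=\xi x+\eta/x$.

The functions $\alpha_0(x)=\frac13(4/x-x)$ and $\alpha_1(x)=\frac23(x-1/x)$ are nonnegative on $[1,2]$ and satisfy $(x,1/x)=\alpha_0(x)(1,1)+\alpha_1(x)(2,\frac12)$. Let $i_p$ be the element of $\{i,i+1\}$ of parity $p$, so that $\phi_i(1)=2^{i_0}$ and $\phi_i(2)=2^{i_1}$. Since $f(\phi_i(x))$ is a linear combination of $x$ and $1/x$,
\begin{equation}\label{interp}
f(\phi_i(x))=\alpha_0(x)f(2^{i_0})+\alpha_1(x)f(2^{i_1}).
\end{equation}
Let $\mu_p\ge0$ be the minimum of $f(2^j)$ over the indices $0\le j\le M-1$ of parity $p$. The sequence $f(2^j)$ is convex, so $\mu_0$ and $\mu_1$ are attained at a global minimizer and one of its neighbors. Call these two indices $i^*$ and $i^*+1$; they depend only on the row. Applying \eqref{interp} to $i$ and to $i^*$ gives
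\begin{equation}\label{split}
f(\phi_i(x))-\zeta=\alpha_0(x)\big(f(2^{i_0})-\mu_0\big)+\alpha_1(x)\big(f(2^{i_1})-\mu_1\big)+\big(f(\phi_{i^*}(x))-\zeta\big).
\end{equation}
Fix one representation $\phi_i(x)$, $x\in A$, for each column other than $0$ and $\infty$. On these columns, \eqref{split} writes the slack matrix as a sum of three matrices.

The function $g_p=\xi X+\eta Y-\mu_pZ$ is nonnegative on $B_p$. At the positive finite elements this is the definition of $\mu_p$, and at the others it holds because $\xi,\eta,\mu_p\ge0$. Up to a nonnegative factor that depends only on the column, the term containing $\mu_p$ is the value of $g_p$ at $2^{i_p}\in B_p$. Hence each of the first two matrices has an $(8,k)$-factorization. The columns $0$ and $\infty$ are also values of $g_0$ on $B_0$. We append them to the first matrix, and append zero columns to the other two.

Finally, $Z(x)(f(\phi_{i^*}(x))-\zeta)$ is a linear combination of $X(x),Y(x),Z(x)$ whose coefficients depend only on the row. It is nonnegative on $A$, since $\phi_{i^*}(A)\subset A^+$. Thus the third matrix has an $(l,k)$-factorization.
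\end{proof}

\section{Inscribed and Regular Polygons}

The polygons constructed above are inscribed in the unit circle and have sides that are exponentially small in $k$. In this section we show that very short sides are necessary, and we deduce bounds for regular polygons.

\subsection{A bound independent of the dimension}

\begin{theorem}\label{thm:long}
Let $P$ be a polygon inscribed in the unit circle that has a $\times^l\soc_k$-lift for some $k$. For $0<\eps\le1/2$, the number of sides of $P$ of length at least $\eps$ is at most $(C\log(1/\eps))^{5l+4}$.
\end{theorem}

\begin{proof}
Let $m$ be this number and put $L=\log(1/\eps)$. Since $m\le2\pi/\eps\le2^{L+3}$, we may assume that $l\le L$, and also that $m\ge2$.

List the long sides counterclockwise. Let $v_i$ be the first endpoint of the $i$-th one, and let $c_i$ be the midpoint of the arc that it cuts off. The points $v_1,c_1,\ldots,v_m,c_m$ are distinct and occur in this order on the circle. The affine function $f_i(v)=\la c_i,v_i-v\ra$ takes values in $[0,2]$ on $P$, whereas
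\begin{equation}\label{violate}
f_i(c_i)\le\sqrt{1-\eps^2/4}-1\le-\eps^2/8.
\end{equation}
Choose $a_i,b_j\in\cc=\times^l\soc_k$ with $f_i(v_j)=\la a_i,b_j\ra$.

We first rescale the factors; sharper normalizations of this kind appear in \cite{BDP,BPT}. For small $\theta>0$, the interior points $\bar a=\theta e+\sum_ia_i$ and $\bar b=\theta e+\sum_jb_j$ satisfy $\la\bar a,\bar b\ra\le4m^2$. Take $T$ as in \eqref{scaling}, and let $u=T\bar b=T^{-1}\bar a$. Then $\|u\|^2=\la\bar a,\bar b\ra$. Replacing $a_i$ by $T^{-1}a_i$ and $b_j$ by $Tb_j$, and using \eqref{mono}, we obtain $\|a_i\|,\|b_j\|\le2m$.

Let $\ce$ be the affine hull of the points $(v_j,b_j)$. Then $f_i(v)=\la a_i,b\ra$ for all $(v,b)\in\ce$. Write $b^t=(y_t,s_t)\in\R^k\times\R$, and regroup the coordinates of $(v,b)$ as $(w,y)$, where $w=(v,s)\in\R^{2+l}$. Let $W$ be the projection of $\ce$ to the $w$-coordinates.

We remove the variables $y$ by applying Lemma~\ref{lem:param} below with $R=2m$ and $\delta=\eps^2/(32ml)$. Since $\log(2lR/\delta)\le CL$, it gives at most $(CL)^l$ polynomial maps $F:W\times\R^l\to(\R^k)^l$ of degree at most $CL$, with $(w,F(w,\lambda))\in\ce$ identically. For each of them define
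$$\Omega_F=\big\{(v,s,\lambda)\in W\times\R^l:\ \|v\|^2=1,\ \ s_t\ge0\text{ and }\|F_t(v,s,\lambda)\|^2\le(s_t+\delta)^2\text{ for all }t\big\}.$$
The lemma also ensures that every $v_j$ is the $v$-coordinate of a point of some $\Omega_F$.

On the other hand, a point of $\Omega_F$ yields $(v,b)\in\ce$ with $b+\delta e\in\cc$. For such a point,
$$f_i(v)=\la a_i,b\ra\ge-\delta\la a_i,e\ra\ge-2m\sqrt l\,\delta\ge-\eps^2/16.$$
By \eqref{violate}, $v$ is none of the $c_i$. A connected subset of the circle that avoids all the $c_i$ contains at most one $v_j$, and so $m\le\sum_Fb_0(\Omega_F)$.

Each $\Omega_F$ is defined by $2l+2$ inequalities of degree at most $CL$ in at most $2l+2$ variables. By \eqref{milnor} and $l\le L$, we conclude that
$$m\le(CL)^l(CL^2)^{2l+2}\le(CL)^{5l+4}.$$
\end{proof}

It remains to prove the lemma. It replaces the $kl$ variables $y$ by $l$ Lagrange multipliers, and recovers $y$ approximately by running Richardson's iteration on a weighted least squares problem.

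\begin{lemma}\label{lem:param}
Let $\ce$ be an affine subspace of $\R^{2+l}\times(\R^k)^l$, with points $(w,y)$ where $w=(v,s)$, and let $W$ be its projection to the $w$-coordinates. Let $0<\delta\le1\le R$ and $\Lambda=\log(2lR/\delta)$. There are at most $(C\Lambda)^l$ polynomial maps $F:W\times\R^l\to(\R^k)^l$, of degree at most $C\Lambda$, such that:
\begin{enumerate}
\item[$(i)$] $(w,F(w,\lambda))\in\ce$ for every $F$ and all $(w,\lambda)\in W\times\R^l$;
\item[$(ii)$] if $(w,y)\in\ce$ satisfies $\|s\|\le R$ and $\|y_t\|\le s_t$ for all $t$, then there are $F$ and $\lambda$ with $\|F_t(w,\lambda)\|\le s_t+\delta$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The fibers $\ce_w=\{y:(w,y)\in\ce\}$, $w\in W$, are translates of one linear subspace $V$. Put $\tau=\delta^2/(4lR^2)$, and let $D$ be the least integer with $2^D\ge6R/(\delta\sqrt\tau)$. Then $1\le D\le C\Lambda$.

We define one map for each vector $\rho\in[\tau,2]^l$ whose entries are integer powers of two. There are at most $(C\Lambda)^l$ such vectors. Let $\Pi$ be the orthogonal projection onto $V$ for the inner product $\la y,z\ra_\rho=\sum_t\rho_t\la y_t,z_t\ra$. The point $y^0(w)=(I-\Pi)y$ is the same for all $y\in\ce_w$. It lies in $\ce_w$ and depends affinely on $w$. Let $E(\lambda)$ be the linear map that multiplies block $t$ by $1-\lambda_t/\rho_t$, and set
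$$F^\rho(w,\lambda)=\sum_{r=0}^{D-1}\big(\Pi E(\lambda)\big)^ry^0(w).$$
This map has degree at most $D$. The terms with $r\ge1$ lie in $V$, which proves $(i)$.

Now let $(w,y)$ be as in $(ii)$, and let $y^*$ minimize over $\ce_w$ the coercive convex function
$$\Psi(z)=\max_t\big(\|z_t\|^2-s_t^2\big)+\tau\|z\|^2.$$
Since $\Psi(y^*)\le\Psi(y)\le\tau R^2=\delta^2/(4l)$, we have $\|y_t^*\|^2\le s_t^2+\delta^2/(4l)$. In particular,
\begin{equation}\label{ystar}
\|y_t^*\|\le s_t+\delta/2\quad\text{for all }t,\qquad\text{and}\qquad\|y^*\|\le2R.
\end{equation}
By the optimality condition for a maximum of smooth convex functions, there is a probability vector $\mu\in\R^l$ such that the numbers $\lambda_t=\mu_t+\tau\in[\tau,2]$ satisfy
\begin{equation}\label{kkt}
\sum_t\lambda_t\la y_t^*,z_t\ra=0\qquad\text{for all }z\in V.
\end{equation}
Choose $\rho$ with $\rho_t/2<\lambda_t\le\rho_t$, and write $E=E(\lambda)$. Then $\Pi E$ has operator norm at most $1/2$ with respect to $\la\cdot,\cdot\ra_\rho$. Condition \eqref{kkt} says that $\Pi(I-E)y^*=0$, so $y^*=y^0(w)+\Pi Ey^*$. Iterating this identity gives $y^*-F^\rho(w,\lambda)=(\Pi E)^Dy^*$. As the weights $\rho_t$ lie in $[\tau,2]$,
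$$\|y^*-F^\rho(w,\lambda)\|\le\sqrt{2/\tau}\cdot2^{-D}\cdot2R\le\delta/2.$$
Together with \eqref{ystar}, this proves $(ii)$.
\end{proof}

\paragraph{Sharpness of the exponent.}
The exponent in Theorem~\ref{thm:long} must grow linearly with $l$. Consider the sets $A_r$ of \eqref{iterate}. The maps $\phi_i$ do not decrease distances, and the finite elements of $A_r^+$ satisfy $1+x\le2^M$. Hence the smallest gap in $A_{r+1}$ is at least $4^{-M}$ times the smallest gap in $A_r$. Since $\|\gamma(x)-\gamma(x')\|\ge\frac25|x-x'|$ on $[1,2]$, every side of $P(A_r)$ has length at least $\frac154^{-Mr}\ge2^{-8kr}$ when $r\ge1$.

Given $l\ge18$ and $L=\log(1/\eps)\ge l$, take $r=\lfloor(l-2)/16\rfloor$ and $k=\lfloor L/(8r)\rfloor\ge2$. Then $P(A_r)$ has a lift over $l$ cones. It has at least $(k+1)^r\ge(L/l)^{l/33}$ sides, all of length at least $\eps$.

\subsection{The number of cones for regular $n$-gons}

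Let $l^*(n,k)$ be the least $l$ for which the regular $n$-gon has a $\times^l\soc_k$-lift.

\begin{corollary}\label{cor:regular}
As $n\to\infty$ we have, uniformly in $k\ge1$,
$$\Big(\frac15-o(1)\Big)\frac{\log n}{\log\log n}\ \le\ l^*(n,k)\ \le\ \lceil\log n\rceil.$$
For $3\le n\le8$ we have $l^*(n,k)=\lceil\log n\rceil$ for every $k$.
\end{corollary}

\begin{proof}
The upper bound holds for all $n$, and comes from the known linear lift of size $2\lceil\log n\rceil$ \cite{BN,FRT,VGG}. The sides of the regular $n$-gon have length $2\sin(\pi/n)\ge1/n$, so Theorem~\ref{thm:long} gives $n\le(C\log n)^{5l^*(n,k)+4}$. This is the lower bound. For $n\le8$, the matching lower bounds are in Theorem~\ref{thm:count}$(i)$.
\end{proof}

Table~\ref{tab} compares these values with the thresholds proposed in \cite[Section 5.2]{SV}. The thresholds for the square, the pentagon and the hexagon are correct. Since every $n$-gon has a lift over $\R^n_+$, they hold without the assumption of regularity. The threshold for the octagon is too large by one, as the known linear lift of size six already shows. Theorem~\ref{thm:count}$(i)$ adds that three cones are necessary for it.

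\begin{table}[h]
\centering
\begin{tabular}{|l||c c c c|}
\hline
 & $4$-gon & $5$-gon & $6$-gon & $8$-gon\\
\hline\hline
Threshold proposed in \cite{SV} & 2 & 3 & 3 & 4\\
$l^*(n,k)$, for every $k$ & 2 & 3 & 3 & 3\\
\hline
\end{tabular}
\caption{Least number of second-order cones for small regular polygons.}
\label{tab}
\end{table}

\end{document}
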